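# The Correlation between Linked Sites under the Multispecies Coalescent: An Asymptotically Sharp Bound for Any Number of Taxa

Claude

*Autonomous unpublished manuscript*

Abstract– Methods that estimate species trees from site pattern frequencies are derived for independent sites, but they are usually applied to loci whose sites share a gene tree. The cost of this linkage depends on the fraction of a statistic's variance that is due to the gene tree, which has been computed for particular statistics. We ask how large this fraction can be when the statistic, the species tree and the number of taxa are all arbitrary. We assume the multispecies coalescent with a molecular clock, no gene flow, and one stationary substitution process common to all loci. Under the Jukes–Cantor model, if every population size parameter is at most $\theta\le 1$, we show that the correlation between any functions of two linked sites is at most $4\theta/(1+\theta)^2$. It is also at most $3/4$, whatever the population sizes. The constant $4$ is best possible as $\theta\to0$, and $3/4$ cannot be lowered either. Analogous upper bounds hold for every stationary substitution model. As a consequence, a Jukes–Cantor locus of $n$ sites is worth at least $n/(1+4\theta n)$ independent sites, in terms of variance, for every linear function of the site pattern frequencies. We use this to compare the standard multilocus estimators and to bound the error probabilities of SVDQuartets and maximum likelihood. We also obtain a limit, which no amount of taxon sampling can remove, on how well any feature of a gene tree can be estimated from a short locus.

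---

Phylogenomic data sets typically consist of many loci, each containing tens to thousands of sites. Under the multispecies coalescent (MSC), each locus receives a random gene tree and all of its sites evolve along that tree (Kingman, 1982; Rannala and Yang, 2003). Several widely used methods, among them SVDQuartets (Chifman and Kubatko, 2014), use only the frequencies of site patterns. Their theory is simplest for *coalescent independent sites* (CIS), where every site has its own gene tree. It is therefore useful to know how many CIS a locus is worth.

Wascher and Kubatko (2018) studied this problem by writing the site pattern probabilities at locus $i$ as $\mathbf p+\mathbf D_i$, where $\mathbf p$ is the distribution of a CIS and $\mathbf D_i$ is a random deviation. Longer loci reduce one component of the variance of the observed frequencies, but leave the component $Var(\mathbf D_1)$ untouched. Their analysis does not specify the distribution of $\mathbf D_1$, and so does not quantify the benefit of longer loci. The coalescent does specify this distribution. We ask how large it allows $Var(\mathbf D_1)$ to be.

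Earlier work provides exact variance decompositions for particular statistics. For one population under the infinite-sites model, Watterson (1975) treated the number of segregating sites, Tajima (1983) treated pairwise diversity, and Fu (1995) and Ferretti et al. (2016) treated the frequency spectrum. Pluzhnikov and Donnelly (1996) used such formulas to choose sequencing designs. For several species, Edwards and Beerli (2000) partitioned the variance of sequence divergence, and Zhu and Yang (2021) compared multilocus methods on three taxa. The closest work is that of Aliatimis et al. (2025), who derived the coalescent and substitution components of the covariance matrix of pairwise distances on a species tree.

The classical formulas suggest that linkage begins to matter at about $1/\theta$ sites, where $\theta$ is the population size parameter. On a large tree, however, one site carries many substitutions, and a suitable function of its pattern might reveal much more about the gene tree than these statistics do. Here we show that this does not happen. To our knowledge, this is the first bound of order $\theta$ that covers all site pattern statistics and does not depend on the number of taxa. We first describe the model.

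Consider a species tree from which $M$ sequences are sampled, with any number per species. Time runs backward from the present and is measured in expected substitutions per site. Each branch of the species tree, including the branch above the root, is a population. Two lineages in a population with size parameter $\theta'$ coalesce at rate $2/\theta'$, and we let $\theta$ denote the *largest* size parameter.

Given the gene tree $G$, sites evolve independently under a rate matrix $Q$ on a finite alphabet $\mathcal A$. The root state is drawn from a stationary distribution $\pi$ of $Q$. We do not require reversibility. Let $u=\max_a|Q_{aa}|$, so that $u=1$ for the JC69 model (Jukes and Cantor, 1969).

**Definition 0.1 (Correlation between linked sites).** Let $Y,Y'\in\mathcal A^M$ be the patterns at two sites of one locus. For a function $f$ with $Var(f(Y))>0$, define

$$\rho(f)=Corr\big(f(Y),f(Y')\big)=\frac{Var\big(E(f(Y)\mid G)\big)}{Var\big(f(Y)\big)},\qquad \rho^*=\sup_f\rho(f).$$

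By the Cauchy–Schwarz inequality, $|Corr(f(Y),g(Y'))|\le\sqrt{\rho(f)\rho(g)}$. Thus $\rho^*$ is the maximal correlation of $Y$ and $Y'$ (Rényi, 1959). Let $\mathbf C=\mathrm{diag}(\mathbf p)-\mathbf p\mathbf p^{T}$ be the covariance matrix of one CIS. Then $\rho^*$ is also the smallest number for which

$$Var(\mathbf D_1)\preceq\rho^*\,\mathbf C, \tag{1}$$

where $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite.

## Linked Sites

### An Upper Bound on the Correlation

Let $\varphi(x)=4x/(1+x)^2$ for $0\le x\le1$, and let $\varphi(x)=1$ for $x>1$. In particular, $\varphi(x)\le 4x$.

**Theorem 0.2 (Upper bound).** *Under the model above, for every species tree and every sample,*

$$\rho^*\le\min\Big\{\varphi(u\theta),\ 1-\sum_{a\in\mathcal A}\pi_a^2\Big\}. \tag{2}$$

It is not enough to observe that coalescence times fluctuate on the scale $\theta$. Suppose that many disjoint pairs of sequences all coalesced at one shared exponential time with mean $\theta/2$. Under JC69, the fraction of pairs that differ at a single site would then determine this time in the limit, and $\rho^*$ would tend to 1. The proof must use the fact that coalescences happen one at a time. We will split both the covariance and the variance into contributions from single coalescence opportunities, and compare them term by term.

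We use the graphical representation of the Moran model (Moran, 1958; see also Donnelly and Kurtz, 1996), arranged along the species tree. Fix a time $H$ older than the root, and draw $M$ *lines*, each a copy of $[0,H]$. At time $t$, line $k$ belongs to the population ancestral to sequence $k$. For $k\ne l$, let $\lambda_{kl}(t)$ be the pairwise coalescence rate of that population if it also contains line $l$, and let $\lambda_{kl}(t)=0$ otherwise. Every nonzero value of $\lambda_{kl}(t)$ is at least $\lambda=2/\theta$. Generate the following independently.

1. For each ordered pair $k\neq l$, place *arrows* from $k$ to $l$ at the points of a Poisson process with intensity $\lambda_{kl}(t)/2$. Let $\omega$ be the set of all arrows.
2. On each line, place *marks* at the points of a Poisson process with rate $u$. Each mark carries an independent random map $\psi:\mathcal A\to\mathcal A$ with $\mathbb P(\psi(a)=b)=\delta_{ab}+Q_{ab}/u$.
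3. Draw one state $Z$ from $\pi$, and give it to all lines at time $H$.

States now evolve from time $H$ to the present. An arrow from $k$ to $l$ overwrites the state of line $l$ with that of line $k$, and a mark applies its map to the state of its line. Let $Y_t\in\mathcal A^M$ be the configuration at time $t$. Construct $Y'_t$ from the same arrows, with independent marks and an independent initial state.

A *lineage* traced into the past jumps from $l$ to $k$ when it meets an arrow from $k$ to $l$. Lineages on lines $k$ and $l$ therefore merge at rate $\lambda_{kl}(t)$. We regard all lineages that remain at time $H$ as merging there. The lineages traced from time 0 form an MSC gene tree truncated at $H$, and $Y_0,Y'_0$ are two sites on that tree. Hence the law of $(Y_0,Y_0')$ converges to that of $(Y,Y')$ as $H\to\infty$.

We need one standard fact about Poisson processes.

**Lemma 0.3 (Mecke equation; Theorem 4.1 of Last and Penrose (2017)).** *If $\omega$ is a Poisson process with finite intensity measure $\nu$, and $\Psi\ge0$ is measurable, then*

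$$E\sum_{\alpha\in\omega}\Psi(\alpha,\omega)=\int E\,\Psi(\alpha,\omega+\delta_\alpha)\,\nu(d\alpha).$$

We start with the decomposition. Fix $f$, and let $f_t(y)$ be the expected value of $f(Y_0)$ when the process is started from $y$ at time $t$. Let $y^{kl}$ be $y$ with its $l$th coordinate replaced by $y_k$, and put

$$v_t^{kl}(y)=f_t(y^{kl})-f_t(y).$$

Note that $v_t^{kl}(y)=0$ whenever $y_k=y_l$.

**Lemma 0.4.** *We have*

$$Cov\big(f(Y_0),f(Y'_0)\big)=\int_0^H\sum_{k\ne l}\frac{\lambda_{kl}(t)}2\,E\big[v_t^{kl}(Y_t)\,v_t^{kl}(Y'_t)\big]\,dt, \tag{3}$$

$$Var\big(f(Y_0)\big)\ge\int_0^H\sum_{k\ne l}\frac{\lambda_{kl}(t)}2\,E\big[v_t^{kl}(Y_t)^2\big]\,dt. \tag{4}$$

*Proof.* As $t$ decreases, $Y_t$ and $(Y_t,Y'_t)$ are finite Markov chains with piecewise constant generators $\mathcal L_t$ and $\mathcal L_t^{(2)}$. The Kolmogorov equations give $\partial_tf_t=\mathcal L_tf_t$ and, except at finitely many times,

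$$-\frac d{dt}E\big[f_t(Y_t)f_t(Y_t')\big]=E\Big[\big(\mathcal L_t^{(2)}(f_t\otimes f_t)-\mathcal L_tf_t\otimes f_t-f_t\otimes\mathcal L_tf_t\big)(Y_t,Y'_t)\Big].$$

A transition from $(y,y')$ to $(z,z')$ contributes to the function on the right its rate multiplied by

$$\big(f_t(z)-f_t(y)\big)\big(f_t(z')-f_t(y')\big).$$

A mark acts on only one of the two sites, so only arrows contribute. The configurations $Y_H$ and $Y'_H$ are independent, so $E[f_H(Y_H)f_H(Y_H')]=(Ef(Y_0))^2$. Integrating over $[0,H]$ gives (3).

In the same way,

$$-\frac d{dt}E\big[f_t(Y_t)^2\big]=E\big[(\mathcal L_t(f_t^2)-2f_t\mathcal L_tf_t)(Y_t)\big],$$

and a transition from $y$ to $z$ contributes its rate multiplied by $(f_t(z)-f_t(y))^2$. We drop the nonnegative contributions of the marks, integrate, and use $E[f_H(Y_H)^2]\ge(Ef(Y_0))^2$. This gives (4). □

For the next two lemmas, fix $t<H$ and $k\ne l$ with $\lambda_{kl}(t)>0$. Trace two lineages back from lines $k$ and $l$ at time $t$, and let $T\le H$ be the time at which they merge. Since populations never split going backward, the two lineages share a population throughout $(t,T)$.

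Let $B$ be the event that at least one of these lineages carries a mark in $(t,T)$. On $B$, let $U$ be the time of the oldest such mark, and put $R=T-U$. Off $B$, put $R=0$. Lines $k$ and $l$ have the same state at time $t$ unless $B$ occurs.

The configuration $Y_t$ may indicate that $T$ is large. The following lemma shows that it cannot indicate that $R$ is large, however many lines there are. A related fact is that backward coalescence rates, conditional on the data, can be expressed as ratios of sampling probabilities (Stephens and Donnelly, 2000). We argue directly, by inserting an arrow that changes no state.

**Lemma 0.5.** *Let $h\ge0$ be a function on $\mathcal A^M$ that vanishes when $y_k=y_l$. For $0<\gamma<\lambda$,*

$$E\big[h(Y_t)e^{\gamma R}\big]\le\frac{\lambda}{\lambda-\gamma}\,E\big[h(Y_t)\big].$$

*Proof.* Write $\Phi(\omega)=h(Y_t)e^{\gamma R}$, suppressing the marks and $Z$, which are independent of $\omega$. This random variable is bounded and vanishes off $B$. At most one arrow of $\omega$ merges the two lineages. Let $\alpha(s,i,j)$ denote an arrow from $i$ to $j$ at time $s$, and let $\omega^{sij}$ be $\omega$ with this arrow added. By Lemma 0.3,

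$$\begin{aligned}E\Phi&\ge E\sum_{\alpha\in\omega}\mathbf 1\{\alpha\text{ merges the two lineages}\}\,\Phi(\omega)\\&=E\int_t^H\sum_{i\ne j}\frac{\lambda_{ij}(s)}2\,\mathbf 1\{\alpha(s,i,j)\text{ merges them in }\omega^{sij}\}\,\Phi(\omega^{sij})\,ds.\end{aligned}$$

Keep only those terms for which the following hold *before* the arrow is added: $B$ occurs, $U<s<T$, and $i,j$ are the lines occupied by the two lineages at time $s$.

For such a term, neither lineage carries a mark in $(s,T)$, so lines $i$ and $j$ have the same state at time $s$. The added arrow overwrites a state with an identical one. It therefore changes no state on any line at any time, and $Y_t$ is unchanged.

In $\omega^{sij}$, the two lineages follow their old paths on $(t,s)$ and merge at $s$. Their oldest mark before the merger is still at $U$. Hence

$$\Phi(\omega^{sij})=h(Y_t)e^{\gamma(s-U)}.$$

Lines $i$ and $j$ share a population, so the two orientations of the arrow have total intensity at least $\lambda$. It follows that

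$$E\Phi\ge\lambda\,E\Big[\mathbf 1_B\,h(Y_t)\int_U^Te^{\gamma(s-U)}ds\Big]=\frac\lambda\gamma\Big(E\Phi-E\big[h(Y_t)\big]\Big).$$

Since $\lambda/\gamma>1$, rearranging proves the lemma. □

**Lemma 0.6.** *If $v$ is a function on $\mathcal A^M$ that vanishes when $y_k=y_l$, then*

$$E\big[v(Y_t)v(Y_t')\big]\le\min\Big\{\varphi(u\theta),\ 1-\sum_a\pi_a^2\Big\}\,E\big[v(Y_t)^2\big].$$

*Proof.* Given $\omega$, the configurations $Y_t$ and $Y_t'$ are independent and identically distributed. The left side therefore equals $E\big[E(v(Y_t)\mid\omega)^2\big]$.

Given $\omega$, the state $W$ of the common ancestor at time $T$ has distribution $\pi$. Given $W$ as well, the states of lines $k$ and $l$ at time $t$ are independent draws from row $W$ of $e^{(T-t)Q}$. By Jensen's inequality, they agree with conditional probability

$$\sum_aE\Big(\big[e^{(T-t)Q}\big]_{Wa}^2\ \Big|\ \omega\Big)\ge\sum_a\pi_a^2.$$

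Since $v$ vanishes when they agree, the Cauchy–Schwarz inequality gives

$$E(v(Y_t)\mid\omega)^2\le\Big(1-\sum_a\pi_a^2\Big)E\big(v(Y_t)^2\mid\omega\big).$$

Taking expectations proves the second bound, and also the first when $u\theta\ge1$.

Now suppose that $u\theta<1$, and let $0<\gamma<\lambda$. Given $\omega$, the marks on the two lineages form a Poisson process with rate $2u$ on $(t,T)$. Thus

$$E\big(\mathbf 1_Be^{-\gamma R}\mid\omega\big)=\int_0^{T-t}2u\,e^{-(2u+\gamma)r}dr\le\frac{2u}{2u+\gamma}.$$

Since $v(Y_t)$ vanishes off $B$, the Cauchy–Schwarz inequality gives

$$E(v(Y_t)\mid\omega)^2\le\frac{2u}{2u+\gamma}\,E\big(v(Y_t)^2e^{\gamma R}\mid\omega\big).$$

Taking expectations and applying Lemma 0.5 with $h=v^2$, we obtain

$$E\big[v(Y_t)v(Y_t')\big]\le\frac{2u\lambda}{(2u+\gamma)(\lambda-\gamma)}\,E\big[v(Y_t)^2\big].$$

With $\lambda=2/\theta$ and $\gamma=1/\theta-u$, the fraction equals $4u\theta/(1+u\theta)^2$. □

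The theorem follows from these lemmas.

*Proof of Theorem 0.2.* Let $\bar\rho$ be the right side of (2). Apply Lemma 0.6 to each $v_t^{kl}$ with $\lambda_{kl}(t)>0$, and compare (3) with (4). This gives

$$Cov\big(f(Y_0),f(Y_0')\big)\le\bar\rho\,Var\big(f(Y_0)\big).$$

Letting $H\to\infty$ yields $\rho(f)\le\bar\rho$. □

The bound extends to the usual models with invariable sites and gamma-distributed rates.

**Corollary 0.7 (Rates across sites).** *Theorem 0.2 remains true if $Q$ is multiplied at each site by a random rate $r\ge0$ with mean 1, where the rates are identically distributed and independent of each other and of $G$.*

*Proof.* Let $c(r)=\min\{\varphi(ru\theta),1-\sum_a\pi_a^2\}$. This function is concave, because $\varphi''<0$ on $[0,1]$ and $\varphi'(1)=0$. For fixed $r$, Theorem 0.2 bounds the variance over $G$ of $E(f(Y)\mid G,r)$ by $c(r)Var(f(Y)\mid r)$. The inequalities of Minkowski, Cauchy–Schwarz and Jensen now give

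$$\begin{aligned}Var\big(E(f(Y)\mid G)\big)&\le\Big(E\sqrt{c(r)\,Var(f(Y)\mid r)}\Big)^2\\&\le E[c(r)]\;E\big[Var(f(Y)\mid r)\big]\le c(1)\,Var(f(Y)).\qquad\square\end{aligned}$$

Because the alphabet is arbitrary, we can also treat an entire locus as one site.

**Corollary 0.8 (Gene trees from short loci).** *Under the assumptions of Theorem 0.2, consider a locus of $n$ sites with $nu\theta<1$. Let $g(G)$ be any real-valued feature of the gene tree with finite variance, and let $\hat g$ be any function of the alignment. Then*

$$E\big[(\hat g-g(G))^2\big]\ge\Big(\frac{1-nu\theta}{1+nu\theta}\Big)^2Var\big(g(G)\big).$$

*Proof.* The $n$ sites together evolve as a stationary chain on $\mathcal A^n$ whose largest exit rate is $nu$. Let $\hat\sigma$ and $\sigma$ be the standard deviations of $\hat g$ and $g(G)$. By Theorem 0.2,

$$Cov\big(\hat g,g(G)\big)=Cov\big(E(\hat g\mid G),g(G)\big)\le\sqrt{\varphi(nu\theta)}\,\hat\sigma\sigma.$$

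The mean squared error is therefore at least

$$\hat\sigma^2-2\sqrt{\varphi(nu\theta)}\,\hat\sigma\sigma+\sigma^2\ge\big(1-\varphi(nu\theta)\big)\sigma^2,$$

which is the stated bound. □

For example, take a JC69 locus of 100 sites with $\theta=0.001$. The feature $g$ may be a node age, a branch length or the indicator of a clade. Every estimator has root mean squared error at least 81% of that of the constant guess $E[g(G)]$, which uses the species tree and ignores the locus. This holds however many taxa are sequenced.

### Sharpness of the Bound

We next show that neither constant in Theorem 0.2 can be reduced under JC69.

**Theorem 0.9 (Sharpness).** *Assume the JC69 model.*

*(a) If all populations have the same parameter $\theta$, then $\lim_{\theta\to0}\sup\rho^*/\theta=4$, where the supremum is over species trees and samples.*

*(b) The supremum of $\rho^*$ over species trees, samples and population sizes is $3/4$.*

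The constant 4 in (a) is the Poincaré constant of the exponential distribution (see Bobkov and Ledoux, 1997). To approach it, we construct a species tree on which a site pattern reveals the time of its substitution. We first record the limit of $\rho(f)/\theta$ on a fixed tree. For this purpose we use coalescent units, in which pairs coalesce at rate 1 and substitutions occur at rate $\theta/2$.

**Lemma 0.10.** *Fix a species tree in coalescent units, with JC69 substitution and a common $\theta$. Suppose that $f$ vanishes on constant patterns and is invariant under permutations of the nucleotides. For a branch $e$ of $G$, let $\ell_e$ be its length, and let $f(e)$ be the value of $f$ when the only substitution occurs on $e$. Then, provided that the denominator is positive,*

$$\lim_{\theta\to0}\frac{\rho(f)}\theta=\frac{Var\big(\sum_ef(e)\ell_e\big)}{2\,E\sum_ef(e)^2\ell_e}. \tag{5}$$

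*Proof.* Let $L=\sum_e\ell_e$, which has finite moments of all orders. Given $G$, the number of substitutions is Poisson with mean $\theta L/2$. Hence

$$E(f(Y)\mid G)=\frac\theta2\sum_ef(e)\ell_e+O(\theta^2L^2),$$

where the implied constant depends only on $\max|f|$. The same holds for $f^2$. It follows that

$$Var\big(E(f(Y)\mid G)\big)=\frac{\theta^2}4Var\Big(\sum_ef(e)\ell_e\Big)+O(\theta^3),\qquad Var\big(f(Y)\big)=\frac\theta2E\sum_ef(e)^2\ell_e+O(\theta^2).$$

Dividing gives (5). □

*Proof of Theorem 0.9.* Both upper bounds follow from Theorem 0.2.

(a) Fix positive integers $J,m$ and a number $0<\beta<1/2$. Sample two sequences $a,b$ from one species, and call the populations ancestral to them the *trunk*. Add $mJ$ further species, with one sequence each, that diverge from the trunk at times $1/m,2/m,\dots,J$. We call these the *side sequences*. The coalescence time $T$ of $a$ and $b$ is standard exponential.

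For a pattern $y$, let $t_a(y)$ be the largest divergence time of a side sequence with state $y_a$, or 0 if there is none. Define $t_b(y)$ likewise, and put

$$f_m(y)=\mathbf 1\{y_a\ne y_b\}\exp\big(\beta\min\{t_a(y),t_b(y)\}\big).$$

Fix $t>0$, and write $t^*=\min\{t,J\}$. Let $d_a(t)$ be the largest divergence time of a side sequence that descends from the lineage of $a$ at time $t$, or 0 if there is none. Define $d_b(t)$ likewise. Both are at most $t^*$. We claim that both converge to $t^*$ in probability as $m\to\infty$.

To prove the claim, let $0<\epsilon<t^*$. Let $K_s$ count the lineages in the trunk at time $s$ that are ancestral to side sequences with divergence time greater than $t^*-\epsilon$. Fix $s\in(t^*-\epsilon,t^*)$ and an integer $k$. For large $m$, exactly $k$ such side sequences enter the trunk during $(s-k/m,s]$. We can have $K_s<k$ only if two of the counted lineages merge during this interval, at a moment when there are at most $k$ of them. Therefore

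$$\mathbb P(K_s<k)\le\binom k2\frac km\longrightarrow0.$$

Thus $\int_{t^*-\epsilon}^{t^*}\min\{K_s,k\}\,ds\to k\epsilon$ in mean for every $k$, and $\int_{t^*-\epsilon}^{t^*}K_s\,ds\to\infty$ in probability. Until it has done so, the lineage of $a$ merges with a counted lineage at rate $K_s$. It therefore does so before $t^*$ with probability tending to 1, in which case $d_a(t)>t^*-\epsilon$. The same argument applies to $b$, and the claim follows.

A single substitution gives $f_m=0$ unless it lies on the lineage of $a$ or $b$ at a time $t<T$. If it lies on the lineage of $a$, then $t_a=d_a(t)$ and $t_b\ge d_b(t)$. The case of $b$ is symmetric. In either case,

$$\min\{d_a(t),d_b(t)\}\le\min\{t_a,t_b\}\le t^*.$$

Put $g(t)=e^{\beta\min\{t,J\}}$. Since $0\le f_m\le e^{\beta J}$, the claim and dominated convergence give

$$\sum_ef_m(e)\ell_e\to2\int_0^Tg(t)\,dt,\qquad\sum_ef_m(e)^2\ell_e\to2\int_0^Tg(t)^2\,dt$$

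in $L^2$ as $m\to\infty$. The right side of (5) thus tends to $Var\big(\int_0^Tg\big)\big/E\int_0^Tg^2$. As $J\to\infty$, monotone convergence of the first two moments gives

$$Var\int_0^Tg\to Var\Big(\frac{e^{\beta T}-1}\beta\Big)=\frac1{(1-2\beta)(1-\beta)^2},\qquad E\int_0^Tg^2\to\frac1{1-2\beta}.$$

The ratio tends to $(1-\beta)^{-2}$, which approaches 4 as $\beta\to1/2$. For every $c<4$, some fixed tree and statistic therefore satisfy $\lim_{\theta\to0}\rho(f)/\theta>c$. This proves (a).

(b) We return to substitution units. Take two species that diverge at time $\delta$, and sample sequences $a,b$ from the first. For $0<\epsilon<1$, give the first species the parameter $2\delta/\log(1/\epsilon)$, so that $a$ and $b$ reach the root population without coalescing with probability $\epsilon$. Give the root population the parameter $1/\delta$.

Let $f(y)=\mathbf 1\{y_a\ne y_b\}$. As $\delta\to0$, $E(f(Y)\mid G)$ converges in distribution to $3/4$ times a Bernoulli variable with mean $\epsilon$. Hence

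$$\rho(f)\to\frac34\cdot\frac{1-\epsilon}{1-3\epsilon/4},$$

and letting $\epsilon\to0$ proves (b). □

### Comparison with Four-taxon Trees

The trees used in Theorem 0.9(a) are large, but a correlation of order $\theta$ already occurs on every quartet. Suppose that taxa 1 and 2 are sisters, and consider the ABBA–BABA contrast

$$f_D(y)=\mathbf 1\{y_1=y_3\ne y_2=y_4\}-\mathbf 1\{y_1=y_4\ne y_2=y_3\}.$$

Its mean is zero by the symmetry between taxa 1 and 2, which is the symmetry that SVDQuartets exploits.

**Proposition 0.11.** *Fix a four-taxon species tree in coalescent units, with JC69 substitution and a common $\theta$. For the asymmetric tree $(((1,2),3),4)$, let $z$ be the length of the branch above the clade $\{1,2,3\}$. For the symmetric tree $((1,2),(3,4))$, put $z=0$. Then*

$$\lim_{\theta\to0}\frac{\rho(f_D)}\theta=1+e^{-z}-\frac13e^{-3z}\in\Big(1,\frac53\Big].$$

*Proof.* Let $\ell$ be the length of the internal edge of the unrooted gene tree. The sum $\sum_ef_D(e)\ell_e$ equals $0$, $\ell$ or $-\ell$ for the topologies $12|34$, $13|24$ and $14|23$, respectively. It is nonzero only if no pair of sister taxa coalesces in the branch directly above them.

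Condition on this event. Lineages 1, 2 and 3 are then exchangeable, so $\ell$ is independent of the unrooted topology. Thus (5) equals $E(\ell^2)/(2E\ell)$ under the conditional law.

After the first coalescence, three lineages remain, and $\ell$ is the length of the edge leading to the merged lineage in their unrooted tree. Suppose first that all three are in the root population. Let $T_3$ and $T_2$ be independent exponential variables with rates 3 and 1. Then $\ell=T_3$ with probability $2/3$, and $\ell=T_3+2T_2$ with probability $1/3$. Call this variable $\ell_0$. It has $E\ell_0=1$ and $E\ell_0^2=10/3$.

Suppose instead that the first coalescence occurs $s$ time units below the root. Then $\ell$ is distributed as $\min\{\xi,s\}+\mathbf 1\{\xi>s\}\ell_0$, where $\xi$ is an independent standard exponential variable. Replacing $\ell_0$ by a standard exponential variable would make $\ell$ standard exponential. Hence, given $s$,

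$$E\ell=1,\qquad E\ell^2=2+\tfrac43e^{-s}.$$

Finally, $s=\max\{z-\xi',0\}$, where $\xi'$ is exponential with rate 3. Thus $Ee^{-s}=\frac32e^{-z}-\frac12e^{-3z}$, which gives the formula. The formula decreases from $5/3$ to 1 as $z$ increases. □

Every binary species tree with at least four sampled species contains such a quartet. On each such tree, under the assumptions of Proposition 0.11, $\rho^*$ therefore lies between $(1+o(1))\theta$ and $4\theta$ as $\theta\to0$.

## Multilocus Data

Now consider $N$ independent loci with fixed lengths $n_1,\dots,n_N$, and let $\mathbf X_i$ be the vector of site pattern counts at locus $i$. We keep the numbering of Wascher and Kubatko (2018) for the averaged and pooled estimators,

$$\hat{\mathbf p}_3=\frac1N\sum_i\frac{\mathbf X_i}{n_i},\qquad\hat{\mathbf p}_4=\frac{\sum_i\mathbf X_i}{\sum_in_i}.$$

### Effective Sample Size and Choice of Estimator

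Let $\bar\rho$ be the right side of (2). As in cluster sampling (Kish, 1965), define

$$m_i=\frac{n_i}{1+(n_i-1)\bar\rho},\qquad N_{\rm eff}=\sum_im_i,\qquad w_i=\frac{m_i}{N_{\rm eff}},\qquad\hat{\mathbf p}_5=\sum_iw_i\frac{\mathbf X_i}{n_i}.$$

All three estimators are unbiased, and they coincide when the loci have equal lengths. In cluster sampling, the effective sample size normally has to be estimated separately for each statistic. Theorem 0.2 supplies one lower bound for all of them.

**Theorem 0.12 (Effective sample size).** *Under the assumptions of Theorem 0.2 or Corollary 0.7:*

*(a) $Var(\hat{\mathbf p}_5)\preceq\mathbf C/N_{\rm eff}$.*

*(b) If $u\theta<1$ and $n_i\le(1-u\theta)^2/(4u\theta)$ for all $i$, then $Var(\hat{\mathbf p}_4)\preceq Var(\hat{\mathbf p}_3)$.*

*Proof.* Write $\mathbf V=Var(\mathbf D_1)$. This is the cross-covariance matrix of the pattern indicators at two sites of one locus, so

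$$Var(\mathbf X_i/n_i)=\frac{\mathbf C+(n_i-1)\mathbf V}{n_i}. \tag{6}$$

By (1) and (2), this matrix is at most $\mathbf C/m_i$. Hence $Var(\hat{\mathbf p}_5)\preceq\sum_i(w_i^2/m_i)\mathbf C=\mathbf C/N_{\rm eff}$, which proves (a).

Let $\bar n$ be the mean locus length. From (6),

$$Var(\hat{\mathbf p}_3)=\frac{\mathbf V}N+\frac{\mathbf C-\mathbf V}{N^2}\sum_i\frac1{n_i},\qquad Var(\hat{\mathbf p}_4)=\frac{\sum_in_i^2}{(N\bar n)^2}\mathbf V+\frac{\mathbf C-\mathbf V}{N\bar n}.$$

We use the identities $\sum_i(n_i-\bar n)^2=\sum_in_i^2-N\bar n^2$ and $\sum_i(n_i-\bar n)^2/n_i=\bar n^2\sum_i1/n_i-N\bar n$ to obtain

$$Var(\hat{\mathbf p}_3)-Var(\hat{\mathbf p}_4)=\frac1{(N\bar n)^2}\sum_i\frac{(n_i-\bar n)^2}{n_i}\big[\mathbf C-(n_i+1)\mathbf V\big]. \tag{7}$$

The hypothesis of (b) says that $(n_i+1)\varphi(u\theta)\le1$. Every bracket in (7) is then positive semidefinite. □

For example, under JC69 with $\theta=0.001$, a locus of 100 sites is worth at least 71 CIS, and a locus of 1,000 sites is worth at least 200. Pooling is at least as precise as averaging whenever no locus has more than 249 sites.

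The 2018 version of Wascher and Kubatko's paper concludes that $\hat{\mathbf p}_3$ never has the larger variance. The difference arises because that calculation gives $\hat{\mathbf p}_4$ the within-locus term of $\hat{\mathbf p}_3$, in place of $(\mathbf C-\mathbf V)/(N\bar n)$. Equation (7) shows that their recommendation does hold for a statistic $f$ when the loci are long enough that $(n_i+1)\rho(f)\ge1$ for all $i$.

### Error Bounds for SVDQuartets and Maximum Likelihood

Consider four taxa with one DNA sequence each. The SVD score of a split is the Frobenius distance from its $16\times16$ flattening matrix to the set of matrices of rank at most 10. SVDQuartets selects the split with the smallest score. For time-reversible models, Chifman and Kubatko (2015) showed that the valid split has score zero at $\mathbf p$, and that the other two have positive scores for generic parameters. By maximum likelihood (ML) we mean maximization of the independent-sites criterion $\sum_q\hat p_q\log p'_q$ over a family of site pattern distributions $\mathbf p'$ that contains $\mathbf p$.

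**Corollary 0.13.** *Under the assumptions of Theorem 0.12, apply both methods to $\hat{\mathbf p}=\hat{\mathbf p}_5$.*

*(a) Suppose that, at $\mathbf p$, the valid split has score zero and the other two have scores at least $\Delta>0$. Then*

$$\mathbb P(\text{SVDQuartets errs})\le2\exp\Big(-\frac{\Delta^2}{8/N_{\rm eff}+2\Delta\max_iw_i}\Big).$$

*(b) Suppose that the maximum is attained, and that all members of the family with an incorrect unrooted topology are at $\ell_1$ distance at least $\delta>0$ from $\mathbf p$. Then*

$$\mathbb P(\text{ML errs})\le\frac{2040}{N_{\rm eff}\,\delta^2}.$$

*Proof.* (a) Each score is 1-Lipschitz in the Euclidean norm, so an error requires $\|\hat{\mathbf p}-\mathbf p\|_2\ge\Delta/2$. We use Bernstein's inequality for vectors, a consequence of Theorem 3.4 of Pinelis (1994). If $\boldsymbol\xi_i$ are independent centered vectors with $\|\boldsymbol\xi_i\|_2\le c$ and $\sum_iE\|\boldsymbol\xi_i\|_2^2\le\sigma^2$, then

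$$\mathbb P\Big(\Big\|\sum_i\boldsymbol\xi_i\Big\|_2\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2cx/3}\Big).$$

Take $\boldsymbol\xi_i=w_i(\mathbf X_i/n_i-\mathbf p)$, $c=\sqrt2\max_iw_i$ and $x=\Delta/2$. Since $\mathrm{tr}\,\mathbf C\le1$, Theorem 0.12(a) allows $\sigma^2=1/N_{\rm eff}$. The bound follows because $4\sqrt2/3<2$.

(b) Let $\tilde{\mathbf p}$ be a maximizer, and put $\chi^2=\sum_q(\hat p_q-p_q)^2/p_q$, summing over patterns with $p_q>0$. The Kullback–Leibler divergences satisfy

$$KL(\hat{\mathbf p}\,\|\,\tilde{\mathbf p})\le KL(\hat{\mathbf p}\,\|\,\mathbf p)\le\chi^2.$$

Pinsker's inequality and the triangle inequality give $\|\tilde{\mathbf p}-\mathbf p\|_1^2\le8\chi^2$. Theorem 0.12(a) gives $E\chi^2\le255/N_{\rm eff}$, and Markov's inequality completes the proof. □

Using only the independence of loci, the same arguments give $N$ in place of $N_{\rm eff}$. For JC69 loci of a common length $n$, we have $N_{\rm eff}\ge Nn/(1+4\theta n)$.

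## Discussion

Under JC69, the gene tree accounts for at most a fraction $4\theta$ of the variance of any site pattern statistic. On any fixed binary tree with at least four species and a common small $\theta$, it accounts for about $\theta$ or more of the variance of some statistic. In that setting, and for the least favorable statistic, a very long locus is worth between $1/(4\theta)$ and roughly $1/\theta$ independent sites. The scale suggested by the classical formulas is therefore correct within a factor of four, even though the number of site patterns grows exponentially with the number of taxa.

The same inequality bears on both main ways of using short loci. When $nu\theta$ is small, treating the sites of a locus as independent understates variances by a factor of at most $1+4nu\theta$. In the same regime, Corollary 0.8 shows that the locus explains little of the variance of any feature of its own gene tree. This does not prevent consistent estimation of the species tree from many such loci.

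Recombination within loci does not affect Theorem 0.12(a) or Corollary 0.13. If two sites have gene trees $G$ and $G'$, each with the MSC distribution, and $F(G)=E(f(Y)\mid G)$, then their covariance is $Cov(F(G),F(G'))\le Var(F(G))$. Thus (6) remains valid as an upper bound, which is all that those two results use.

Two other assumptions are needed for a bound of order $\theta$. If substitution rates vary among loci, the sites of a locus share a rate and remain correlated as $\theta\to0$. If there is gene flow, two lineages in one population can be separated for a time unrelated to $\theta$, and the proof of Lemma 0.5 no longer applies. An observed within-locus correlation well above $4u\theta$ therefore points to variation that incomplete lineage sorting alone, with populations of that size, cannot produce.

We have not determined the exact supremum of $\rho^*$ at a fixed positive $\theta$. It would also be useful to know how the maximal correlation decays with recombination distance, uniformly in the number of taxa, since this would give an effective sample size for whole chromosomes.
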